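# The Strength of Weak Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting and the theory of generative adversarial networks (GANs) both reduce density estimation to binary classification. Their general guarantees depend on the divergence from a reference density or on the capacity of the model, and either may be infinite for a class that is easy to learn. We give a weak learning assumption that needs neither quantity and is necessary as well as sufficient. Let $\gamma_k(\varepsilon)$ be the edge that a single classifier of $k$-point packs can always attain on a random pair of $\varepsilon$-separated members of a class. For every class of densities, the sample complexity in total variation satisfies
$$n(\varepsilon)/11\le\inf_k k/\gamma_k(\varepsilon)^2\le 256\,n(\varepsilon/3).$$
In particular, every learnable class is learned by a kernel GAN whose discriminator sees several points at once. We also show that the two customary assumptions do not characterise learnability. There is an unlearnable class with a weak learner that, from one example, attains 99% of the Bayes edge against every hypothesis. For every $k$, there is also a class learnable from $k+1$ examples on which no bounded discriminator family on $k$-point packs both generalises and discriminates.

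## 1 Introduction

Binary classification rests on two equivalences. A class is learnable exactly when it is weakly learnable (Schapire, 1990), and exactly when empirical errors converge uniformly over it. Neither statement refers to the size of the domain. Since the introduction of GANs (Goodfellow et al., 2014), classifiers have also become a main tool for learning distributions, and one would like the same foundations there.

Cranko and Nock (2019) took up the first equivalence. They showed that if a classifier with edge $\gamma$ between the target $P$ and the current fit can always be found, then multiplicative updates approach $P$ in $O(\mathrm{KL}(P,Q_0)/\gamma^2)$ rounds, where $Q_0$ is the initial density. The second equivalence is implicit in most analyses of GANs, which look for a discriminator family that is small enough to generalise and large enough to separate the model.

This leaves three questions. The factor $\mathrm{KL}(P,Q_0)$ has no counterpart in Schapire's theorem: could a better estimator avoid it? Does every learnable class have a suitable discriminator family? If the answers are negative, is there any weak classification problem that is equivalent to density estimation?

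We answer the first two questions negatively, with matching bounds, and the third positively. The positive result comes from changing what the booster reweights. Its examples are *pairs of candidate densities*, and its classifiers act on packs of several points. The resulting sample bound holds for every class and cannot be improved, apart from absolute constants and a factor of three in the accuracy. Our results concern sample complexity, and we make no claim about running time.

The paper is organised as follows: in §2 we fix notation; in §3.1 we show that the existing weak learning assumption does not imply learnability; in §3.2 we prove that a pairwise assumption characterises it; in §3.3 we show that packs are unavoidable; and §4 concludes. In the supplementary material, §A compares our results and techniques with earlier ones, and §B contains all proofs.

### 1.1 Related work

Boosting has been applied to generators (Tolstikhin et al., 2017) and to discriminators (Grover and Ermon, 2018; Cranko and Nock, 2019). A KL radius appears in the rates of Cranko and Nock, and also in Feldman's (2017) characterisation of statistical query learning.

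Estimation with a fixed family of classifiers goes back to Yatracos (1985); see Devroye and Lugosi (2001), and Compton and Li (2026) for recent developments. Arora et al. (2017) and Zhang et al. (2018) studied the conflict between discrimination and generalisation in GANs. Bai et al. (2019) resolved it for several generator classes by tailoring the discriminator to the class. Discriminators of several points were proposed against mode collapse by Salimans et al. (2016) and Lin et al. (2018), from whom we take the word *pack*.

Metric entropy determines minimax rates under regularity conditions (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). It does not do so in general: the point masses on $\mathbb N$ have infinite entropy and are learned from one example. Diakonikolas (2016) asked for a complexity measure that characterises the sample complexity of an arbitrary class, and Lechner and Ben-David (2024) ruled out scale-invariant dimensions. The measure given here is scale-sensitive, and analytic rather than combinatorial.

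## 2 Preliminaries

Throughout, $\mathcal X$ is a countably generated measurable space, $\nu$ is a $\sigma$-finite measure on it, and a *class* $\mathcal P$ is a nonempty set of probability measures with densities with respect to $\nu$. We write $Pc$ for $\int c\,dP$ and $P^k$ for the $k$-fold product. Logarithms are natural unless a base is shown.

The *sample complexity* $n(\varepsilon)$ is the least $n\ge1$ for which some, possibly randomised, estimator $A$ satisfies
$$\forall P\in\mathcal P:\quad \Pr_{S\sim P^n}\big[\mathrm{TV}(P,A(S))\le\varepsilon\big]\ge 9/10 .$$
The estimate may lie outside $\mathcal P$. The class is *learnable* if $n(\varepsilon)<\infty$ for all $\varepsilon>0$. It has *radius at most $\kappa$* if some $Q_0$ satisfies $\mathrm{KL}(P,Q_0)\le\kappa$ for all $P\in\mathcal P$. A pair $P,Q\in\mathcal P$ is *$\varepsilon$-far* if $\mathrm{TV}(P,Q)>\varepsilon$.

A *$k$-pack* is a point of $\mathcal X^k$, and a *classifier* is a measurable $c:\mathcal X^k\to[-1,1]$. Its *edge* on a pair is
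$$\Delta_c(P,Q):=\tfrac12\,|P^kc-Q^kc|\in[0,1].$$

An *adversarial objective on $k$-packs* is a function of two distributions on $\mathcal X^k$ of the form
$$D(M,N):=\sup_{(a,a')\in\mathcal F}\,(Ma-Na'),$$
where $\mathcal F$ is a family of pairs of real measurable functions. It is *bounded by $R$* if all these functions are. Suprema are assumed measurable, which is automatic on countable domains.

With $\hat P_m$ the empirical measure of $m$ independent packs from $P^k$, define
$$\mathrm{mar}(\varepsilon):=\inf_{(P,Q)\ \varepsilon\text{-far}}D(P^k,Q^k),\qquad \mathrm{gap}(m):=\sup_{P\in\mathcal P}\mathbb E\,D(\hat P_m,P^k).$$
The *margin* measures discrimination and the *gap* measures generalisation. If $\mathrm{mar}(\varepsilon)\le\mathrm{gap}(m)$, then sampling noise alone can produce as large an objective value as a wrong model does.

**Example (integral probability metrics).** If $\mathcal F$ consists of pairs $(c,c)$, for a family of classifiers closed under negation, then $D$ is a pseudometric, called an IPM. Yatracos's estimator minimises an IPM on single points.

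**Example (kernel GAN).** Let $\varphi$ map $\mathcal X^k$ measurably into the unit ball of $\ell_2$. The classifiers $\langle w,\varphi\rangle$ with $\|w\|\le1$ give the maximum mean discrepancy (MMD) $D(M,N)=\|M\varphi-N\varphi\|$ of Gretton et al. (2012). By independence, every $P$ satisfies
$$\mathbb E\,\|\hat P_m\varphi-P^k\varphi\|^2\le 1/m. \tag{1}$$

**Example ($f$-GAN).** The pairs $(f'\circ d,\ f^*\circ f'\circ d)$, with $d$ in any family of density ratio models, give the objective of Nowozin et al. (2016) in the parameterisation of Cranko and Nock.

## 3 Boosting without a reference density

### 3.1 Weak learning against the current fit

We begin with the assumption of Cranko and Nock, in a form that counts examples.

**Assumption 1 (Weak Learning Assumption, WLA).** There is a learner which, given a distribution $Q$ and $m$ examples from an unknown $P\in\mathcal P$, returns $c:\mathcal X\to[-1,1]$ such that
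$$\mathrm{TV}(P,Q)>\varepsilon\implies \mathbb E\big[\tfrac12(Pc-Qc)\big]\ge\gamma .$$

The original assumption asks for separate edges under $P$ and $Q$. The difference is one of centring: if $P(E)-Q(E)\ge\gamma$, then $1_E-Q(E)-\gamma/2$ has both edges at least $\gamma/2$. The original argument gives the second part of the following statement.

**Proposition 1.** *If $n(\varepsilon/4)<\infty$, then WLA holds with $m=n(\varepsilon/4)$ and $\gamma=\varepsilon/3$. Conversely, if WLA holds and $\mathcal P$ has radius at most $\kappa$, then with $T=\lceil10\kappa/\gamma^2\rceil$,*
$$n(4\varepsilon)\le mT+O\big(\varepsilon^{-2}\log(T+2)\big).$$

No estimator can avoid the factor $\kappa$, even when the weak learner is almost perfect. For a prime $q$, let $\mathcal S_{d,q}$ consist of the laws of $(z,Wz)$, where $z$ is uniform on $\mathbb F_q^d$ and $W$ ranges over the symmetric $d\times d$ matrices. Its radius is at most $d\log q$.

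**Theorem 2.** *There is a learner which, given any $Q$ and one example from any $P\in\mathcal S_{d,q}$, returns a classifier with*
$$\mathbb E\big[\tfrac12(Pc-Qc)\big]\ge(1-1/q)\,\mathrm{TV}(P,Q).$$
*Nevertheless $n(\varepsilon)\ge d-\log_q\frac{3}{1-\varepsilon}$ for every $\varepsilon<1$. The disjoint union of these classes over $d$ has the same weak learner and has $n(\varepsilon)=\infty$ for every $\varepsilon<1$.*

The Bayes classifier has edge $\mathrm{TV}(P,Q)$, so $q=101$ gives the claim in the abstract. For fixed $q$ and $\varepsilon$, the lower bound matches Proposition 1 up to a constant. The obstruction is that each example yields a test which refutes any hypothesis fixed in advance, but about $d$ such tests are needed to determine the target.

### 3.2 Learning under a pairwise weak learning assumption

Under WLA, a different classifier may be used for each target. We instead ask for one classifier that is slightly useful for a random pair of candidates.

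**Assumption 2 (Pairwise Weak Learning Assumption, PWLA).** For every finitely supported distribution $\mu$ on $\varepsilon$-far pairs, there is a classifier $c$ of $k$-packs with
$$\mathbb E_{(P,Q)\sim\mu}\,\Delta_c(P,Q)\ge\gamma .$$

Let $\gamma_k(\varepsilon)$ be the largest $\gamma\in[0,1]$ for which this holds. The edge is an absolute value, so the weak learner may choose which member of each pair to call positive. Having done so, it faces an ordinary binary classification problem. Indeed,
$$\max_c\ \mathbb E_\mu\Delta_c=\max_{\text{orientations}}\mathrm{TV}\big(\mathbb E_\mu P_+^k,\ \mathbb E_\mu P_-^k\big), \tag{2}$$
where an orientation labels the two members of each pair as $P_+$ and $P_-$.

For a finite class, the booster is as follows.

> **Algorithm 1.** Input: $\mathcal P$, $\varepsilon$, a step size $\eta\in(0,1]$, a number of rounds $T$, and $m$ packs of data.
> 1. For $t=1,\dots,T$, put weights $\mu_t(P,Q)\propto\exp\big(-\eta\sum_{s<t}\Delta_{c_s}(P,Q)\big)$ on the $\varepsilon$-far pairs, and obtain $c_t$ from the weak learner on $\mu_t$.
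> 2. Set $\varphi=T^{-1/2}(c_1,\dots,c_T)$.
> 3. Return $\arg\min_{Q\in\mathcal P}\|\hat P_m\varphi-Q^k\varphi\|$.

As in the exponential families of Cranko and Nock, the weak classifiers become the statistics through which the data are seen. Here they are chosen before the data are examined. By (1), adding more of them costs no further examples.

**Theorem 3 (weak implies strong).** *Let $\gamma=\gamma_k(\varepsilon)>0$. If $\mathcal P$ is finite and $T\ge4\log|\mathcal P|/(\eta^2\gamma)$, then Algorithm 1 builds an MMD with $\mathrm{mar}(\varepsilon)\ge2(1-\eta)\gamma$. For an arbitrary class, there is an MMD on $k$-packs with $\mathrm{mar}(\varepsilon)\ge2\gamma$, and*
$$n(\varepsilon)\le k\lceil10/\gamma^2\rceil .$$

The converse also needs an argument. An estimator returns a whole density, whereas a classifier must separate arbitrarily many pairs with one bit.

**Theorem 4 (strong implies weak).** *If $k\ge n(\varepsilon/3)$, then $\gamma_k(\varepsilon)\ge1/16$.*

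Together these give the main result.

**Theorem 5.** *For every class and every $\varepsilon>0$,*
$$\frac{n(\varepsilon)}{11}\ \le\ \inf_{k\ge1}\frac{k}{\gamma_k(\varepsilon)^2}\ \le\ 256\,n(\varepsilon/3).$$
*Moreover, the following are equivalent:*

1. *$\mathcal P$ is learnable;*
2. *for every $\varepsilon>0$ there is a $k$ with $\gamma_k(\varepsilon)>0$;*
3. *for every $\varepsilon>0$, some MMD on packs has $\mathrm{mar}(\varepsilon)>0$;*
4. *for every $\varepsilon>0$, some IPM on packs has $\mathrm{mar}(\varepsilon)>0$ and $\mathrm{gap}(m)\to0$.*

Thus weak learnability, strong learnability and uniform convergence coincide for densities, once they are formulated on packs.

The theorem also has a dual reading, analogous to Impagliazzo's (1995) hard-core lemma. Every lower bound for density estimation can be certified, up to the constants above, by the indistinguishability of mixtures.

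**Corollary 6.** *Suppose $\mathcal P$ has an $\varepsilon$-far pair and $n(\varepsilon)\ge n\ge1$. For every $k$ there is a finitely supported $\mu$ on $\varepsilon$-far pairs such that every orientation satisfies*
$$\mathrm{TV}\big(\mathbb E_\mu P_+^k,\ \mathbb E_\mu P_-^k\big)\le\sqrt{12k/n}.$$
*Conversely, any $\mu$ for which all these distances are below $1/16$ proves that $n(\varepsilon/3)>k$.*

**Example (finite domains).** Let $\mathcal P$ contain all distributions on $N\ge2$ points. Random signs and Khintchine's inequality give $\gamma_1(\varepsilon)\ge\varepsilon/\sqrt{2N}$, so $n(\varepsilon)\le22N/\varepsilon^2$. This is the known optimal order for small $\varepsilon$. Hence the exponent of $\gamma$ in Theorem 3 cannot be reduced.

**Example (yes-or-no questions).** Suppose that for each subset of $\mathcal P$, membership can be decided from $k$ examples with error at most $1/3$. A random subset gives $\gamma_k(\varepsilon)\ge1/6$. Hence $n(\varepsilon)\le360k$ for every $\varepsilon$, however large the class is.

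### 3.3 Packs are necessary

The usual discriminator sees one point at a time. One might hope that a well-designed family, or an objective more general than an IPM, could make up for this. The next result rules that out at every pack size.

**Theorem 7.** *For every $k\ge1$ there is a countable class on a countable domain with the following properties.*

1. *The target can be identified exactly from $k+1$ examples, with probability at least $0.98$.*
2. *Every bounded adversarial objective on packs of size at most $k$ satisfies*
$$\mathrm{mar}(\varepsilon)\le\mathrm{gap}(m)\qquad\text{for all }m\ge1\text{ and all }\varepsilon<0.99 .$$

*For objectives on single points, boundedness is not needed.*

On this class, an objective whose gap tends to zero has no positive margin, even between nearly singular distributions. Packs of size $k+1$ succeed, by Theorems 3 and 4. So each increase in pack size strictly enlarges what discriminators can certify, and the pack size in Theorem 4 cannot be lowered even by one.

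**Remark.** For $k=1$ the class is also easy to learn under misspecification. Suppose the data come from $P^*$, with $\mathrm{TV}(P^*,P)\le1/3$ for some $P\in\mathcal P$. The two-fold products are then within $5/9$, so two examples return $P$ with probability above $0.4$. A constant number of repetitions, followed by Yatracos's selection rule, gives error $3\inf_{P\in\mathcal P}\mathrm{TV}(P^*,P)+\varepsilon$ from $O(\varepsilon^{-2})$ examples.

When the radius is finite, single points suffice by a classical covering argument.

**Proposition 8.** *If $\mathcal P$ has radius at most $\kappa$ and $n(\varepsilon)<\infty$, then some IPM on single points has $\mathrm{mar}(9\varepsilon)\ge2\varepsilon$ and $\mathrm{gap}(m)\le\varepsilon$ for some $m=O\big((n(\varepsilon)\kappa+1)/\varepsilon^2\big)$.*

The product of sample complexity and radius in this bound is optimal.

**Theorem 9.** *Let $r\ge2$ be an integer, let $q\ge200(4r+2)^2$ be prime, and put $\kappa=2\log q$. There is a finite class of radius at most $\kappa$, with $n(\varepsilon)\le4r+2$ for all $\varepsilon$, on which every adversarial objective on single points satisfies*
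$$\mathrm{mar}(\varepsilon)\le\mathrm{gap}(m)\qquad\text{for all }m\le r\kappa/12\text{ and all }\varepsilon<0.99 .$$

### 3.4 Summary

| Assumption, at every accuracy | Necessary for learning | Sufficient for learning | Worst-case loss in sample size at constant accuracy and edge |
|---|---|---|---|
| Weak learner against the current fit | yes | no | factor $\Theta(\kappa)$ |
| Single-point IPM with positive margin and vanishing gap | no | yes | factor $\Theta(\kappa)$ |
| Pairwise weak learner on packs | yes | yes | constant factor |

## 4 Conclusion

Density estimation is statistically equivalent to a weak form of binary classification, for every class and with no reference density. The equivalence uses classifiers of several points that are shared across pairs of candidates. The customary formulations each lose a factor equal to the KL radius, which can be infinite.

Two problems remain open. One is to find broad classes for which the reweighting and the final minimisation in Algorithm 1 are efficient. The other is to identify natural models for which small packs already attain the infimum in Theorem 5.

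# Supplementary Material

## A Epilogue

We compare with earlier work in three respects: generality, the kind of lower bound obtained, and technique.

**Generality.** Earlier reductions to classification give sufficient conditions, in terms of a radius (Cranko and Nock, 2019), an entropy or VC dimension (Yatracos, 1985; Devroye and Lugosi, 2001), or a particular architecture (Bai et al., 2019). Relations between testing and estimation are known for particular families of models (Gerber and Polyanskiy, 2024; Jia and Polyanskiy, 2025). Theorem 5 is two-sided and applies to every dominated class. In this respect it resembles the theorem of Afzali et al. (2026), which turns an arbitrary distribution learner into a private one.

**Lower bounds.** Arora et al. (2017) show that a discriminator of limited capacity is fooled by an empirical distribution. That distribution need not belong to the model, which is why tailoring can succeed. In Theorem 7, the confused distributions belong to a class learnable from $k+1$ examples, and the discriminator may be tailored freely.

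Theorem 7 is thus an analogue, for densities, of the failure of uniform convergence found by Shalev-Shwartz et al. (2010). It does not assert that minimising an objective which fails to generalise must give a bad estimate. Feldman and Ghazi (2017) prove a hierarchy for $k$-wise statistical queries, where the resource is the number of queries. Our objectives may use any number of functions.

**Technique.** The ingredients have the following origins.

- Boosting over pairs to build a code or an embedding appears in Schapire (1997) and Shakhnarovich (2005). The weight analysis is that of Freund and Schapire (1997).
- The link between one-bit sketches and Hilbert embeddings is familiar from Linial and Shraibman (2009) and Andoni et al. (2015).
- Dimension-free bounds for minimum-MMD estimation with a given kernel are in Briol et al. (2019).
- The parity in Theorem 4 is a continuous form of the sketch of Kushilevitz et al. (2000).
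- Theorem 2 combines the symmetric matrices of Blom (1984) with the check of Freivalds (1977).
- Theorem 7 uses the limited independence of random polynomials, as in Shamir (1979).

Propositions 1 and 8 are standard and are included to show that the separations are tight.

## B Proofs of formal results

### B.1 Proof of Proposition 1

For the first claim, compute an estimate $\hat P$ and a set $E$ with $\hat P(E)-Q(E)=\mathrm{TV}(\hat P,Q)$. Return $c=2\cdot1_E-1$, whose signed edge is $P(E)-Q(E)$. Write $\theta=\mathrm{TV}(P,Q)>\varepsilon$. The signed edge is at least $\theta-\varepsilon/2$ when $\hat P$ is $\varepsilon/4$-accurate, and it is always at least $-\theta$. Its mean is therefore at least
$$0.9(\theta-\varepsilon/2)-0.1\theta\ge0.35\,\varepsilon .$$

For the second claim, use fresh examples in each round and set $dQ_t\propto e^{2\gamma c_t}dQ_{t-1}$. Hoeffding's lemma gives
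$$\mathrm{KL}(P,Q_t)-\mathrm{KL}(P,Q_{t-1})=-2\gamma Pc_t+\log Q_{t-1}e^{2\gamma c_t}\le-2\gamma(Pc_t-Q_{t-1}c_t)+2\gamma^2 .$$
Let $\tau$ be the first $t$ with $\mathrm{TV}(P,Q_t)\le\varepsilon$. For $t\le\tau$, the right side has conditional mean at most $-2\gamma^2$. Since the divergence is nonnegative, $\mathbb E\tau\le\kappa/(2\gamma^2)$, and so $\Pr[\tau>T]\le1/20$.

Finally we use Yatracos's selection rule (Devroye and Lugosi, 2001, Chapter 6). Given $M$ candidates and $O(\varepsilon^{-2}\log(M+1))$ examples, it returns with probability $19/20$ a candidate whose error is at most three times the smallest error plus $\varepsilon$. Apply it to $Q_0,\dots,Q_T$. ∎

### B.2 Proof of Theorem 2

The target $P$ is uniform on $L=\{(z,Wz):z\in\mathbb F_q^d\}$.

**The weak learner.** Given the example $(z,w)$, return $c=2\cdot1_E-1$, where
$$E=\big\{x=(z',w')\in\mathbb F_q^{2d}:\ \langle z,w'\rangle=\langle w,z'\rangle\ \text{ and }\ Q(\{x\})<q^{-d}\big\}.$$
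Since $w=Wz$ and $W$ is symmetric, the first condition reads $\langle z,w'-Wz'\rangle=0$. It always holds for $x\in L$. For a fixed $x\notin L$ it holds with probability $1/q$.

Thus $E\cap L$ is exactly the set of points with more mass under $P$ than under $Q$, and
$$P(E)-Q(E)=\mathrm{TV}(P,Q)-Q(E\setminus L).$$
Moreover $\mathbb E\,Q(E\setminus L)\le Q(L^c)/q\le\mathrm{TV}(P,Q)/q$. The argument is unchanged on the disjoint union, since the example reveals $d$.

**The lower bound.** Draw $W$ uniformly. Condition on $n$ examples and on the estimator's randomness, which fixes the output $Q$. Let $V$ be the span of the observed first coordinates. Then $W$ is uniform on a coset of
$$\mathcal H=\{H\text{ symmetric}:HV=0\}.$$

The members of $\mathcal H$ are the symmetric bilinear forms on $\mathbb F_q^d/V$. For $z\notin V$, take a basis of this quotient that begins with $z$. The first row of a symmetric matrix is unconstrained, so $H\mapsto Hz$ maps $\mathcal H$ linearly onto $V^\perp$. Consequently $\Pr[Wz=w]\le q^{n-d}$ for every $z\notin V$ and every $w$. Now
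$$1-\mathrm{TV}(P,Q)=\sum_x\min\{P(\{x\}),Q(\{x\})\}\le P(z\in V)+Q\big(\{(z,Wz):z\notin V\}\big),$$
and the right side has mean at most $2q^{n-d}$.

A successful estimator makes this mean at least $0.9(1-\varepsilon)$, which gives the stated bound on $n$. Letting $d\to\infty$ proves the claim about the union. ∎

### B.3 Proof of Theorem 3

We may assume that an $\varepsilon$-far pair exists, since otherwise the theorem is trivial.

**Step 1: finitely many pairs.** Let $\mathcal E$ be a finite nonempty set of $\varepsilon$-far pairs. Run the first step of Algorithm 1 on $\mathcal E$, and put
$$Z_t=\sum_{e\in\mathcal E}\exp\Big(-\eta\sum_{s\le t}\Delta_{c_s}(e)\Big).$$
For $x\in[0,1]$ we have $e^{-\eta x}\le1-(1-e^{-\eta})x$. Hence PWLA gives
$$Z_t\le Z_{t-1}\exp\big(-(1-e^{-\eta})\gamma\big).$$
Each term of $Z_T$ is at most $Z_T$, and $1-e^{-\eta}\ge\eta-\eta^2/2$. So every $e\in\mathcal E$ satisfies
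$$\frac1T\sum_{t=1}^T\Delta_{c_t}(e)\ge\Big(1-\frac\eta2\Big)\gamma-\frac{\log|\mathcal E|}{\eta T}\ge(1-\eta)\gamma$$
once $T\ge2\log|\mathcal E|/(\eta^2\gamma)$. By Cauchy–Schwarz, for $(P,Q)\in\mathcal E$,
$$\|P^k\varphi-Q^k\varphi\|=2\Big(\frac1T\sum_t\Delta_{c_t}(P,Q)^2\Big)^{1/2}\ge2(1-\eta)\gamma .$$
Also $\|\varphi\|\le1$ everywhere. For a finite class $|\mathcal E|\le|\mathcal P|^2$, which proves the first claim.

**Step 2: arbitrary classes.** The spaces $L^1(\nu)$ and $L^1(\nu^k)$ are separable. Choose a sequence $P_1,P_2,\dots$ in $\mathcal P$ that is dense in total variation. Step 1 gives maps $\varphi_j$ with margin $2(1-1/j)\gamma$ on the far pairs among $P_1,\dots,P_j$. On $L^1(\nu^k)$ define
$$B_j(g,h)=\Big\langle\int\varphi_jg\,d\nu^k,\ \int\varphi_jh\,d\nu^k\Big\rangle .$$
These forms are positive semidefinite and satisfy $|B_j(g,h)|\le\|g\|_1\|h\|_1$. By a diagonal argument on a countable dense set, a subsequence converges pointwise to a form $B$ with the same properties.

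Quotienting by the null space of $B$ and completing gives a separable Hilbert space. We thus obtain a linear map $U:L^1(\nu^k)\to\ell_2$ of norm at most one, with $\|Ug\|^2=B(g,g)$.

The $i$th coordinate of $U$ is integration against some $\psi_i\in L^\infty(\nu^k)$. For each finitely supported rational vector $a$, we have $|\sum_ia_i\psi_i|\le\|a\|$ almost everywhere. There are countably many such vectors, so $\sum_i\psi_i^2\le1$ outside a single null set. Let $\varphi=(\psi_i)_i$ off that set and $\varphi=0$ on it. Then $Ug=\int\varphi g\,d\nu^k$.

By construction, $\|P_i^k\varphi-P_j^k\varphi\|\ge2\gamma$ for every far pair in the sequence. The condition $\mathrm{TV}>\varepsilon$ is open, and $P\mapsto P^k\varphi$ is continuous in total variation. The inequality therefore extends to all far pairs of $\mathcal P$.

**Step 3: the estimator.** Draw $m=\lceil10/\gamma^2\rceil$ packs. By (1) and Markov's inequality, with probability at least $9/10$,
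$$\|\hat P_m\varphi-P^k\varphi\|<\gamma .$$
Return the first $P_j$ with $\|\hat P_m\varphi-P_j^k\varphi\|<\gamma$, or $P_1$ if there is none. On the event above, such a $j$ exists by density. It satisfies $\|P^k\varphi-P_j^k\varphi\|<2\gamma$, and hence $\mathrm{TV}(P,P_j)\le\varepsilon$. The same holds for any exact minimiser of the empirical MMD over $\mathcal P$. ∎

### B.4 Proof of Theorem 4

Let $A$ be an estimator of accuracy $\varepsilon/3$ from $k$ examples, and fix $\mu$. Let $\mathcal J$ be the finite partition generated by the sets $\{dP/d\nu>dQ/d\nu\}$ for $(P,Q)$ in the support of $\mu$. For probability measures $M,N$ on $\mathcal X$, put
$$\rho(M,N)=\tfrac12\sum_{J\in\mathcal J}|M(J)-N(J)| .$$
This pseudometric is at most $\mathrm{TV}$, and it equals $\mathrm{TV}$ on the pairs in the support of $\mu$.

For each $J\in\mathcal J$, take an independent Poisson counting process $\Pi_J$ of rate $\lambda$, and define the random sign
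$$\sigma(M)=(-1)^{\sum_J\Pi_J(M(J))}.$$
Then $\sigma(M)\sigma(N)=(-1)^\xi$, where $\xi$ is Poisson with mean $2\lambda\rho(M,N)$. Its expectation is $e^{-4\lambda\rho(M,N)}$. Choose $\lambda$ so that
$$K(M,N):=\mathbb E[\sigma(M)\sigma(N)]=2^{-3\rho(M,N)/\varepsilon}.$$

Let $c(S)=\sigma(A(S))$, averaged over the internal randomness of $A$ if it has any. Fix $(P,Q)$ in the support of $\mu$. Since $|\sigma(P)-\sigma(Q)|\le2$,
$$\Delta_c(P,Q)\ge\tfrac14\big(\sigma(P)-\sigma(Q)\big)\big(P^kc-Q^kc\big).$$
Averaging over the Poisson processes gives
$$\mathbb E\Delta_c(P,Q)\ge\tfrac14\,\mathbb E_{S\sim P^k}\big[K(P,A(S))-K(Q,A(S))\big]+\tfrac14\,\mathbb E_{S\sim Q^k}\big[K(Q,A(S))-K(P,A(S))\big].$$

Consider the first expectation. With probability at least $0.9$ we have $\rho(P,A(S))\le\varepsilon/3$, and then $\rho(Q,A(S))\ge2\varepsilon/3$. In that case the bracket is at least $\frac12-\frac14$. In every case it is at least $-1$. So the expectation is at least $0.9/4-0.1=1/8$.

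The second expectation obeys the same bound, so $\mathbb E\Delta_c(P,Q)\ge1/16$. Average over $\mu$ and fix a realisation of the processes that does at least as well as the average. ∎

### B.5 Proofs of Theorem 5 and Corollary 6

The left inequality follows from Theorem 3, since $\lceil10/\gamma^2\rceil\le11/\gamma^2$ for $\gamma\le1$. The right inequality is Theorem 4 with $k=n(\varepsilon/3)$.

Theorem 4 gives $1\Rightarrow2$, Theorem 3 gives $2\Rightarrow3$, and inequality (1) gives $3\Rightarrow4$.

For $4\Rightarrow1$, choose $m$ with $\mathrm{gap}(m)\le\mathrm{mar}(\varepsilon)/20$. By Markov's inequality, $D(\hat P_m,P^k)<\mathrm{mar}(\varepsilon)/2$ with probability at least $9/10$. An IPM is a pseudometric bounded by $2\,\mathrm{TV}$, so the selection in Step 3 of §B.3 applies with threshold $\mathrm{mar}(\varepsilon)/2$.

For the corollary, the left inequality gives $\gamma_k(\varepsilon)\le\sqrt{11k/n}<\sqrt{12k/n}$, and (2) supplies $\mu$. The converse follows from (2) and Theorem 4. ∎

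### B.6 Proofs of Theorems 7 and 9

Both theorems use one construction. Fix integers $k,r\ge1$. Put $n_0=k+1$ if $r=1$, and $n_0=2(k+2r)$ otherwise. Let $q\ge200n_0^2$ be prime, and set
$$b=\lfloor(r\log q)/6\rfloor\ge1,\qquad Y=\{1,\dots,100b\}.$$
Write $\mathrm{Pol}_j$ for the polynomials over $\mathbb F_q$ of degree less than $j$. Since
$$\binom{100b}{b}\le(100e)^b\le e^{6b}\le q^r,$$
the $b$-element subsets of $Y$ can be indexed bijectively as $(Y_s)_{s\in\Sigma}$, for some $\Sigma\subseteq\mathrm{Pol}_r$.

Let $t,u$ be uniform on $\mathbb F_q$, let $y$ be uniform on $Y$, and let $y_s$ be uniform on $Y_s$, all independent. The class $\mathcal P_{k,r,q}$ on $\mathbb F_q^3\times Y$ consists of the following laws, for $f\in\mathrm{Pol}_k$, $g,h\in\mathrm{Pol}_{k+r-1}$ and $s\in\Sigma$:
$$\begin{aligned}
C_{f,h}&:\quad\big(t,\ f(t),\ h(t),\ y\big),\\
G_{s,g}&:\quad\big(t,\ u,\ s(t)u+g(t),\ y\big),\\
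G'_{s,g}&:\quad\big(t,\ u,\ s(t)u+g(t),\ y_s\big).
\end{aligned}$$
We call the first kind *curves* and the other two *surfaces*. Note that $\mathrm{TV}(G'_{s,g},G_{s,g})=0.99$. Every member has KL divergence at most $2\log q$ from the uniform distribution.

**Lemma 10.** *A member of $\mathcal P_{k,r,q}$ can be identified from $n_0$ examples with probability at least $0.98$.*

*Proof.* Write the examples as $(t_i,u_i,v_i,y_i)$. If some $f\in\mathrm{Pol}_k$ has $u_i=f(t_i)$ for all $i$, return a curve consistent with the examples. Otherwise find $(s,g)$ with $v_i=s(t_i)u_i+g(t_i)$ for all $i$. Return $G'_{s,g}$ if $y_1\in Y_s$, and $G_{s,g}$ if not. If a required solution does not exist, return anything.

The $t_i$ are distinct except with probability $n_0^2/(2q)\le1/400$. When they are distinct, a curve is recovered by interpolation, because $n_0\ge k+r-1$.

Suppose the target is a surface. The $u_i$ fit some $f$ with probability at most $q^{k-n_0}\le1/q$. A second solution for $(s,g)$ would give a nonzero difference $(s',g')$ with
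$$s'(t_i)u_i+g'(t_i)=0\quad\text{for all }i.$$
Distinctness of the $t_i$ forces $s'\ne0$, so we may rescale to make $s'$ monic.

There are at most $2q^{k+2r-2}$ such pairs $(s',g')$. Each fits one example with probability at most $r/q$, since $s'$ has at most $r-1$ roots. The union bound is
$$2q^{k+2r-2}(r/q)^{n_0}\le2/q .$$
This is an equality for $r=1$, and for $r>1$ it follows from $r/q\le q^{-1/2}$.

Finally, the choice between $G_{s,g}$ and $G'_{s,g}$ is wrong with probability at most $1/100$. The total error is at most $1/400+3/q+1/100<0.02$. ∎

The next lemma is the main step. After a suitable conditioning, the *samples* from curves average approximately to $G'_{s,g}$, while the *curves themselves* average approximately to $G_{s,g}$.

**Lemma 11.** *Let $D$ be an adversarial objective on $j$-packs, bounded by $R$, where $j\le k$. If $mj\le b$ and $\varepsilon<0.99$, then on $\mathcal P_{k,r,q}$,*
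$$\mathrm{mar}(\varepsilon)\le\mathrm{gap}(m)+R\,j(j-1)\Big(\frac1b+\frac2q\Big).$$
*For $j=1$, the inequality $\mathrm{mar}(\varepsilon)\le\mathrm{gap}(m)$ holds without boundedness.*

*Proof.* Consider the following experiment.

1. Draw $(f,h)$ uniformly from $\mathrm{Pol}_k\times\mathrm{Pol}_{k+r-1}$.
2. Draw $m$ packs from $C_{f,h}^j$, with empirical measure $\hat P_m$. Let $\mathbf t$ and $\mathbf y$ list the first and last coordinates of these $mj$ points.
3. Draw $s$ uniformly among those for which $Y_s$ contains every entry of $\mathbf y$. This is possible because $mj\le b$.
4. Set $g=h-sf$.

The pair $(s,\mathbf y)$ is independent of $(f,h,\mathbf t)$. For each $s$, the map $(f,h)\mapsto(f,h-sf)$ is a bijection. Therefore $f$, $g$, $\mathbf t$ and $(s,\mathbf y)$ are mutually independent, and $f$ is uniform. Define
$$M=\mathbb E[\hat P_m\mid s,g],\qquad N=\mathbb E[C_{f,h}^j\mid s,g],\qquad\beta=j(j-1)/2 .$$

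*The first three coordinates.* Given $(s,g)$, within one pack these are
$$\big(t_i,\ f(t_i),\ s(t_i)f(t_i)+g(t_i)\big)_{i\le j}.$$
The $t_i$ are distinct except with probability at most $\beta/q$. When they are distinct, the values $f(t_i)$ are independent and uniform, because $j\le k$. So the law of these coordinates is within $\beta/q$ of their law under $G_{s,g}^j$. In particular,
$$\mathrm{TV}(N,G_{s,g}^j)\le\beta/q. \tag{3}$$

*The last coordinate.* The joint law of $(\mathbf y,Y_s)$ is invariant under permutations of $Y$. These permutations act transitively on $b$-element subsets. Hence the conditional probability, given $s$, that a particular pack has a repeated last coordinate does not depend on $s$. It therefore equals the unconditional probability, which is at most $\beta/(100b)$.

The permutations that preserve $Y_s$ act transitively on $j$-tuples of distinct elements of $Y_s$. So, given $s$ and no repetition, the last coordinates of the pack are uniform on those tuples. The same is true of $j$ independent uniform draws from $Y_s$, which repeat with probability at most $\beta/b$. The two laws are thus within $\beta/b$ in total variation.

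Given $(s,g)$, the last coordinates are independent of the first three. Averaging over the packs yields
$$\mathrm{TV}\big(M,(G'_{s,g})^j\big)\le\beta/q+\beta/b. \tag{4}$$

*Convexity.* The objective $D$ is a supremum of linear functions of $(M,N)$. It is therefore jointly convex, and it is $2R$-Lipschitz in total variation in each argument. By (3), (4) and Jensen's inequality,
$$\mathrm{mar}(\varepsilon)\le D\big((G'_{s,g})^j,G_{s,g}^j\big)\le\mathbb E\big[D(\hat P_m,C_{f,h}^j)\,\big|\,s,g\big]+2R\beta\Big(\frac1b+\frac2q\Big).$$
Now take expectations. Given $(f,h)$, the packs are an ordinary sample from $C_{f,h}^j$, so the first term on the right averages to at most $\mathrm{gap}(m)$.

If $j=1$, then $\beta=0$. In that case $M=G'_{s,g}$ and $N=G_{s,g}$ exactly, and only convexity is used. ∎

**Proof of Theorem 7.** Take the disjoint union of the classes $\mathcal P_{k,1,q}$ over all primes $q\ge200(k+1)^2$. Any example reveals $q$, so Lemma 10 gives the first property.

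For the second, fix $D$ and $m$. Passing to a subclass can only increase the margin and decrease the gap. Apply Lemma 11 to $\mathcal P_{k,1,q}$ and let $q\to\infty$. Then $b\to\infty$, so the condition $mj\le b$ eventually holds and the error term tends to zero. ∎

**Proof of Theorem 9.** Take $\mathcal P_{1,r,q}$, for which $n_0=4r+2$ and $b=\lfloor r\kappa/12\rfloor$. Apply Lemma 10, and Lemma 11 with $j=1$. ∎

### B.7 Proof of Proposition 8

Let $\mathcal N\subseteq\mathcal P$ be finite with pairwise distances above $2\varepsilon$. An $\varepsilon$-accurate estimator identifies a uniformly chosen member of $\mathcal N$ with probability at least $0.9$. The mutual information between that member and $n(\varepsilon)$ examples is at most $n(\varepsilon)\kappa$. Fano's inequality then gives
$$0.9\log|\mathcal N|\le n(\varepsilon)\kappa+\log2 .$$
So a maximal such $\mathcal N$ exists, and it is a $2\varepsilon$-cover of $\mathcal P$.

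Use the classifiers $\operatorname{sign}(dP/d\nu-dQ/d\nu)$ for $P,Q\in\mathcal N$. The resulting IPM equals $2\,\mathrm{TV}$ on pairs from $\mathcal N$ and is at most $2\,\mathrm{TV}$ everywhere. Replacing $P,Q\in\mathcal P$ by their nearest points in $\mathcal N$ gives
$$D(P,Q)\ge2\big(\mathrm{TV}(P,Q)-4\varepsilon\big)-8\varepsilon .$$
Hence $\mathrm{mar}(9\varepsilon)\ge2\varepsilon$.

There are at most $|\mathcal N|^2$ classifiers. Hoeffding's lemma and the maximal inequality give $\mathrm{gap}(m)\le2\sqrt{\log|\mathcal N|/m}$, which is at most $\varepsilon$ for $m$ of the stated order. ∎
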